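\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kinetic Triangle Algorithm: Convex Hull Membership\\ with $O(\sqrt{m}/\eps)$ Pivots and Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Spherical Convex Hull Membership we are given a set $S$ of unit vectors in $\R^m$ and must find either a point of $conv(S)$ of norm at most $\eps$ or a hyperplane separating $S$ from the origin. The Spherical Triangle Algorithm of Kalantari and Zhang takes $O(1/\eps^2)$ iterations, and $O(1/\eps)$ if its iterates satisfy a hypothesis called the $\eps$-property. We remove the hypothesis. We give a randomized variant that stops on every input after $O(\sqrt{r}/\eps)$ expected iterations, where $r\le m$ is the rank of $S$, and never takes more than $O(1/\eps^2)$. As in the original method, an iteration is one pivot search and $O(m)$ further operations, and only a constant number of vectors is stored. The bound has no logarithmic factor and does not depend on the number of points. Its coefficient $\sqrt r$ is the best possible for a method that acquires one point per iteration. Earlier worst-case improvements on $1/\eps^2$ either work with the entire list of points or store a matrix. As an application, we minimize a Lipschitz convex function on $\R^m$ with $O(\sqrt m/\eps)$ expected oracle calls while storing $O(m)$ real numbers.
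\end{abstract}

\section{Introduction}

Let $S\subset\R^m$ and $p\in\R^m$. {\it Convex Hull Membership} (CHM) asks us to decide if $p\in conv(S)$. Linear feasibility, linear separation and the computation of extreme points all lead to this question. Kalantari and Zhang \cite{KZ} showed that for a set of $n$ points it is enough to treat {\it Spherical-CHM}, where $p=0$ and the points have unit norm. An answer is then a convex combination of norm at most $\eps$, or a separating hyperplane.

The {\it Triangle Algorithm} (TA) \cite{K15} and its spherical form, the Spherical-TA \cite{KZ}, are related to the methods of Frank and Wolfe \cite{FW} and Gilbert \cite{Gil}. These methods ask very little of the input and of the machine. An iteration obtains one point of $S$, a {\it pivot}, by minimizing a linear function, and then moves the iterate toward it. Apart from that search, it needs $O(m)$ operations and $O(m)$ storage. In particular, $S$ may be exponentially large or infinite. The Spherical-TA stops in $O(1/\eps^2)$ iterations. The main complexity theorem of \cite{KZ} lowers this to $O(1/\eps)$, provided each iterate has a pivot at distance at least $\sqrt{1+\eps}$. This is the {\it $\eps$-property}. Recently Kalantari \cite{K26} obtained the same rate under an averaged condition on the trajectory. He also gave three points in the plane on which the Spherical-TA needs $\Theta(1/\eps^2)$ iterations. An unconditional improvement must therefore change the algorithm.

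The known unconditional improvements give up one of the features just described. One family reads the whole $m\times n$ matrix of points. Smoothing and Mirror-Prox \cite{Nes,Nem}, and the hybrid of \cite{K26}, use $O(\sqrt{\log n}/\eps)$ products with this matrix and its transpose. Karmarkar, O'Carroll and Sidford \cite{KOS} reduce the number of products to $\tilde O(\eps^{-2/3})$, and variance reduction \cite{CJST} gives running time $\tilde O(mn+\sqrt{mn(m+n)}/\eps)$. Such products are provably stronger than pivot searches \cite{KS}. The other family consists of cutting plane methods \cite{Vai,JLSW,Opt}. They need only $O(m\log(m/\eps))$ pivots, but they store order $m^2$ numbers and spend at least order $m^2$ operations per pivot.

Other rates depend on the instance. Away steps and Wolfe's corrections converge linearly, with geometric constants that can be arbitrarily bad in a fixed dimension \cite{LJ}. The $O(1/\eps)$ bound for herding also has a geometric constant \cite{BLO}. Harvey and Samadi \cite{HS} replace that constant by $\sqrt m\log^{2.5}n$, but their algorithm is given the list of points and approximates its known mean. We know of no published method that has the access model, storage and iteration cost of the TA and improves the exponent of $1/\eps^2$ uniformly over all inputs in $\R^m$, for general $m$.

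This article makes three contributions. First, we introduce the {\it Kinetic Triangle Algorithm} (Kinetic-TA). Run side by side with the Spherical-TA, it solves every instance in
\[
O\big(\min\{1/\eps^2,\ \sqrt r/\eps\}\big)
\]
expected iterations, where $r=\dim\spn(S)\le\min\{m,n\}$ (Theorem \ref{main}). It keeps the access model, storage and iteration cost of the TA. Second, we show that the coefficient $\sqrt r$ cannot be lowered, so it is the exact price of dropping the $\eps$-property. Third, we derive corresponding bounds for interior queries, for the distance to a convex hull, and for Lipschitz convex minimization. The work outside the pivot searches is $O(m^{3/2}/\eps)$. This is less than both the $m/\eps^2$ of the TA and the $m^3$ of the cutting plane methods above when $m^{-3/2}\ll\eps\ll m^{-1/2}$. For an explicit dense list of points we do not claim a better running time than \cite{CJST}.

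The algorithm uses the weighted sum of its pivots as the velocity of a particle, whose position selects the next pivot. The weights and the times between pivots are random, and are chosen to preserve a Gaussian law for the velocity. The sum then keeps a length of order $\sqrt r$, while its total weight grows linearly. Several ideas are borrowed. Straight flights that end at a rate given by a directional derivative come from the bouncy particle sampler \cite{PW,BVD}, and we simulate them by a form of Poisson thinning \cite{LS}. Keeping a sum short by preserving a Gaussian law is an idea from vector balancing \cite{LSS}. Pairing the velocity with an optimal transport map to prove entropy decay appears in Lu's work on Langevin dynamics \cite{Lu}. What we add is a velocity update that gains weight at a guaranteed rate, its exact simulation with a constant amortized number of pivot searches, and an analysis that needs neither smoothness nor a warm start.

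Section 2 collects definitions and known results. Section 3 describes the Kinetic-TA and bounds the cost of one round. Section 4 bounds the velocity. Section 5 proves the main theorem and the optimality of its coefficient. Sections 6 and 7 contain the applications, and we close with some remarks.

\section{A Summary of Spherical-TA, Pivots and Entropy}

Throughout, $S$ is a compact subset of the unit ball of $\R^m$, $r=\dim\spn(S)\ge1$, and $\eps\in(0,1)$. This includes Spherical-CHM. It also includes general CHM, after translating $p$ to the origin and dividing by $R=\max_{v\in S}\|v-p\|$.

\begin{definition}
An {\it $\eps$-approximate solution} is a point $p'\in conv(S)$ with $\|p'\|\le\eps$. A {\it separator} is a vector $x$ with $v^Tx>0$ for all $v\in S$. To {\it solve} CHM is to produce one of the two. A {\it deepest pivot} at $x$ is a point $v(x)\in S$ minimizing $v^Tx$. Computing it is a {\it pivot search}.
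\end{definition}

We assume that ties are broken by a Borel rule that depends only on the projection of $x$ onto $\spn(S)$. For a finite list, the least index is such a rule. We count {\it every} pivot search as an iteration. Arithmetic, including square roots, is exact. Uniform, exponential and Gaussian variables can be drawn at unit cost.

At an iterate $p'$ that is not a separator, $v=v(p')$ satisfies $v^Tp'\le0$. The Spherical-TA moves to the point $p''$ of the segment $p'v$ nearest to the origin. Thus
\[
\|p''\|^2\le\min_{0\le\alpha\le1}\big((1-\alpha)^2\|p'\|^2+\alpha^2\big)=\frac{\|p'\|^2}{1+\|p'\|^2}.
\]
This gives the first part of the following theorem for any $S$ in the unit ball.

\begin{thm}[\cite{KZ}]\label{old}
The Spherical-TA stops in $O(1/\eps^2)$ iterations. If $S$ consists of unit vectors and every pivot $v$ it uses satisfies $\|p'-v\|\ge\sqrt{1+\eps}$, it stops in $O(1/\eps)$ iterations.
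\end{thm}

We will use the function
\[
h(x)=\max_{v\in S}(-v^Tx)=-v(x)^Tx .
\]
It is convex, positively homogeneous and $1$-Lipschitz, and $-v(x)$ is a subgradient at $x$. Hence, for all $x$ and $u$, the function $s\mapsto v(x+su)^Tu$ is nonincreasing, and
\begin{equation}\label{dh}
\frac{d}{ds}h(x+su)=-v(x+su)^Tu\quad\text{for almost every } s.
\end{equation}

If a random vector $X$ has density $\rho$, its entropy is $\Ent(X)=-\E\ln\rho(X)$. It is finite if $\rho$ is bounded and $\E\|X\|^2<\infty$. We write $\Ent(U|X)=\Ent(X,U)-\Ent(X)$. Gibbs' inequality states that
\begin{equation}\label{gibbs}
\Ent(X)\le\E f(X)+\ln\int e^{-f(x)}dx
\end{equation}
whenever the right side is finite. We need one result from optimal transport.

\begin{thm}[Brenier \cite{Bre}, McCann \cite{Mc}; see {\cite[Theorems 2.12 and 4.8]{Vil}}]\label{ot}
Let $\rho$ be a probability density on $\R^r$ with finite second moment, and let $K$ be a convex body. There is a convex function $\varphi:\R^r\to\R$ whose gradient lies in $K$ wherever it exists and carries $\rho$ to the uniform distribution on $K$. For $\rho$-almost every $x$,
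\[
\det\nabla^2\varphi(x)=\rho(x)\vol(K),
\]
where $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian.
\end{thm}

The usual statement allows $\varphi$ to be infinite away from the support of $\rho$. The form above follows on replacing $\varphi$ by the supremum of its tangent planes with slope in $K$.

\section{Kinetic Triangle Algorithm and the Cost of a Round}

Besides the iterate $p'$, the algorithm keeps a {\it position} $x$, a {\it velocity} $u$ and a total weight $\Lambda$. Write $b_+=\max\{b,0\}$ and $b_-=\max\{-b,0\}$, and define
\begin{equation}\label{rates}
b(x,u)=v(x)^Tu,\qquad \lambda=1+b_-,\qquad \kappa=1+b_+ .
\end{equation}
Note that $\kappa-\lambda=b$. Two moves alternate. In a {\it flight}, $x$ moves in the direction $u$ and is stopped at rate $\lambda$. In a {\it kick}, $u$ moves in the direction $v=v(x)$ and is stopped at rate $\kappa$. Thus a kick replaces $u$ by $u+\eta v$, where
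\begin{equation}\label{kicklaw}
\Pr(\eta>a)=\exp\Big(-\int_0^a\kappa(x,u+qv)\,dq\Big).
\end{equation}
Below, each occurrence of $\xi$ or $\xi'$ is a fresh exponential variable of mean one. Evaluating the integral in (\ref{kicklaw}) shows that we may take
\begin{equation}\label{eta}
\eta=\min\Bigg\{\xi,\ \frac{\sqrt{b_+^2+2\|v\|^2\xi'}-b}{\|v\|^2}\Bigg\},
\end{equation}
with $\eta=\xi$ when $v=0$.

\subsection{Algorithm Description}

Whenever a pivot search at a point $z$ finds $v(z)^Tz>0$, the algorithm outputs the separator $z$ and stops. This also applies to the searches made inside Flight.

\begin{algorithm}[H]
\caption{Kinetic-TA ($S$, $\eps$)}
\begin{algorithmic}[1]
\STATE {\bf Step 0.} Set $J=0$.
\STATE {\bf Step 1.} (New stage.) Draw $x\sim\mathcal N(0,I)$. Set $t=1$.
\STATE {\bf Step 2.} (New round.) Draw $u\sim\mathcal N(0,I)$, and draw $T$ uniformly from $(0,t)$. Set $\Lambda=0$, $p'=0$.
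\STATE {\bf Step 3.} Let $s=\text{Flight}(x,u,T)$. Set $x\leftarrow x+su$, $T\leftarrow T-s$. If $T=0$, go to Step 5.
\STATE {\bf Step 4.} Let $v=v(x)$ and draw $\eta$ by (\ref{eta}). Set $u\leftarrow u+\eta v$, $\Lambda\leftarrow\Lambda+\eta$, and then $p'\leftarrow(1-\eta/\Lambda)p'+(\eta/\Lambda)v$. If $\|p'\|\le\eps$, output $p'$ and stop. Otherwise go to Step 3.
\STATE {\bf Step 5.} If $t<2^J$, set $x\leftarrow x/2$, $t\leftarrow2t$ and go to Step 2. Otherwise set $J\leftarrow J+1$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Flight ($x$, $u$, $T$), where $\ell(s)=\lambda(x+su,u)$}
\begin{algorithmic}[1]
\STATE {\bf Step 0.} Set $\alpha=0$, $\beta=\min\{\xi,T\}$, $y=1$. Evaluate $\ell(\beta)$.
\STATE {\bf Step 1.} Set $y\leftarrow y+\xi/(\beta-\alpha)$. If $y>\ell(\beta)$, return $\beta$.
\STATE {\bf Step 2.} Draw $s$ uniformly from $(\alpha,\beta)$ and evaluate $\ell(s)$. If $y\le\ell(s)$, set $\beta\leftarrow s$. Otherwise set $\alpha\leftarrow s$. Go to Step 1.
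\end{algorithmic}
\end{algorithm}

The first kick of a round sets $p'=v$. Each later kick moves $p'$ along the segment toward a point of $S$. Therefore every output is correct. If $u_0$ is the velocity drawn at the start of the round, then after each kick
\begin{equation}\label{iterate}
p'=(u-u_0)/\Lambda .
\end{equation}
We call $t$ the {\it scale} of the round. We will show that for large $t$ a round costs $O(t)$ iterations, and that with constant probability it ends with $\|u-u_0\|=O(\sqrt r)$ and $\Lambda=\Omega(t)$.

Two reductions apply until the proof of Theorem \ref{kta} is complete. First, all decisions depend only on the projections of $x$ and $u$ onto $\spn(S)$, and the projection of a standard Gaussian is standard Gaussian. So we work in $\R^r$. Second, we may assume
\[
h\ge0.
\]
Indeed, add the origin to $S$, and use it as the pivot at $x$ exactly when $x$ is a separator for the original set. The two runs agree until the original run stops, so the new run is at least as long. When analyzing one stage we also ignore the stopping test in Step 4, which can only shorten it. The letter $C$ denotes absolute constants.

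\subsection{Flights and Kicks}

\begin{lemma}\label{flight}
The value $\sigma$ returned by Flight has the law of $\min\{\tau,T\}$, where $\Pr(\tau>s)=\exp(-\int_0^s\ell)$. The expected number of pivot searches is at most $C+4\,\E\ln\ell(\sigma)$.
\end{lemma}

\begin{proof}
The function $\ell$ is nondecreasing, and $1\le\ell\le1+\|u\|$. Take a Poisson process of unit intensity in the quadrant $\{(s,y):s,y>0\}$. Call one of its points {\it good} if $y\le\ell(s)$. The least abscissa of a good point has the law of $\tau$, and we denote it by $\tau$.

Realize $\xi$ in Step 0 as the least abscissa of a point of height at most $1$. That point is good. Realize the new pair $(s,y)$ of Steps 1 and 2 as the lowest point in the region $(\alpha,\beta)\times(y,\infty)$. This region has not been examined before, so the variables have the prescribed laws. At each entry to Step 1 three statements hold:
\begin{itemize}
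\item[(i)] no good point has abscissa at most $\alpha$;
\item[(ii)] no point lies in $(\alpha,\beta)\times(0,y]$;
\item[(iii)] $\beta$ equals $T$ or is the abscissa of a good point.
\end{itemize}
Only the preservation of (i) needs comment. If Step 2 sets $\alpha\leftarrow s$, all points with abscissa in $(\alpha,s]$ have height at least $y>\ell(s)$. By monotonicity none is good. For the same reason, no good point has abscissa in $(\alpha,\beta)$ when Step 1 returns. Hence $\sigma=\min\{\tau,T\}$. The procedure terminates because all tested points lie in a bounded rectangle.

Let $N$ be the number of executions of Step 2, so that there are $N+1$ searches. After each execution $y\le\ell(\beta)$, and $y$ only increases. Hence every height tested in Step 2 is at most $\ell(\sigma)$. Regard the random variables as drawn in advance. Let $\xi_0$ be the one in Step 0, let $\xi_k$ be the one in the $k$-th execution of Step 1, and let $\omega_k\in(0,1)$ be the relative position of the $k$-th point $s$ in its interval. At the $k$-th execution of Step 1,
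\[
\beta-\alpha\le L_k:=\xi_0\prod_{i<k}\max\{\omega_i,1-\omega_i\},\qquad \E L_k=(3/4)^{k-1}.
\]
So $N\ge k$ implies $\ell(\sigma)\ge\xi_k/L_k$. Since $\xi_k$ is independent of $L_k$,
\[
\Pr(N\ge k)\le\Pr\big(\ell(\sigma)\ge e^{k/4}\big)+\Pr\big(\xi_k<e^{k/4}L_k\big)
\le\Pr\big(4\ln\ell(\sigma)\ge k\big)+e^{k/4}(3/4)^{k-1}.
\]
Sum over $k\ge1$ and use $e^{1/4}<4/3$.
\end{proof}

\begin{lemma}\label{kick}
Let $\bar\eta=\bar\eta(x,u)$ be the mean of $\eta$. Then
\[
\frac1{2+b_+}\le\bar\eta\le\frac1{1+b_+},\qquad \E\eta^2\le2\bar\eta,\qquad \lambda\bar\eta\ge\frac{1-b}2 .
\]
\end{lemma}

\begin{proof}
The rate $\kappa(x,u+qv)$ lies between $1+b_+$ and $1+b_++q$. The lower estimate gives $\bar\eta\le1/(1+b_+)$. It also gives $\E(\eta-a)_+\le\Pr(\eta>a)$, and integrating over $a\ge0$ yields $\E\eta^2/2\le\bar\eta$. By (\ref{kicklaw}), the variable $\int_0^\eta\kappa(x,u+qv)\,dq$ is exponential of mean one. Hence
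\[
1\le(1+b_+)\bar\eta+\E\eta^2/2\le(2+b_+)\bar\eta.
\]
Finally, $(1+b_-)/(2+b_+)\ge(1-b)/2$ for either sign of $b$.
\end{proof}

By Lemma \ref{flight}, a round simulates a Markov process $(X_s,U_s)$ exactly. In this process $X_s$ moves with velocity $U_s$, and kicks occur at rate $\lambda_s=\lambda(X_s,U_s)$. The initial velocity $U_0$ is standard Gaussian and independent of $X_0$. The round ends at an independent time $\theta$, uniform on $(0,t)$. In the analysis we let the process continue up to time $t$. We write $\Lambda_s$ for the sum of the weights $\eta$ up to time $s$.

The process is well defined. Indeed, $Y_s=1+\|U_0\|+\Lambda_s$ dominates both $\lambda_s$ and $\|U_s\|$. Since $\eta\le\xi$, the drift of $Y_s^k$ is at most $c_kY_s^k$ for each integer $k\ge1$ and some constant $c_k$. Stop at the $N$-th kick and apply Gronwall's inequality. This bounds all moments of $Y_s$, and so the expected number of kicks, uniformly in $N$ on bounded time intervals. Thus kicks do not accumulate, and the compensation formulas used below are valid.

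\begin{lemma}\label{cost}
For any law of $X_0$ and any $t\ge1$,
\begin{equation}\label{ratebound}
\E\int_0^t\lambda_s^2\,ds\le16t+2r,\qquad
\E\Lambda_t\le\E\int_0^t\lambda_s\,ds\le4t\sqrt{1+r/t}.
\end{equation}
A round of scale $t$ takes at most $Ct^{1/4}(t+r)^{3/4}$ expected iterations.
\end{lemma}

\begin{proof}
By Lemma \ref{kick}, the drift of $\frac12\|U_s\|^2$ is
\[
\lambda\,\E\big(\eta b+\tfrac12\eta^2\|v\|^2\big)\le\lambda\bar\eta\,(b+1).
\]
If $b\ge0$, then $\lambda=1$ and the right side is at most $1$. If $b<0$, then $b+1=2-\lambda$ and $\frac12\le\bar\eta\le1$. In both cases the drift is at most $2\lambda-\lambda^2/2\le4-\lambda^2/4$. Therefore
\[
0\le\tfrac12\E\|U_t\|^2\le\frac r2+4t-\frac14\,\E\int_0^t\lambda_s^2\,ds.
\]
This is the first bound. The second follows from $\bar\eta\le1$ and the Cauchy--Schwarz inequality.

By Lemma \ref{flight}, we may pay in expectation for a flight and the following kick with a charge of $C\sqrt\lambda$, where $\lambda$ is evaluated at the end of the flight. Every flight but the last ends in a kick, and kicks occur at rate $\lambda_s$. The last flight ends at time $\theta$. So the expected total charge is at most
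\[
C\,\E\int_0^t\lambda_s^{3/2}ds+\frac Ct\,\E\int_0^t\lambda_s^{1/2}ds
\le2C\,t^{1/4}\Big(\E\int_0^t\lambda_s^2\,ds\Big)^{3/4},
\]
by H\"older's inequality.
\end{proof}

\section{Bounding the Velocity}

Adding up the effects of the kicks one at a time gives only $\E\|U_t\|^2=O(r+t)$, which leads back to $1/\eps^2$. In this section we remove the term $t$. Let
\[
\mu(x,u)=\exp\big(-h(x)-\tfrac12\|u\|^2\big).
\]
We also write $\mu$ for the measure with this density, whose total mass may be infinite. Let $P_s$ be the transition kernel of the process.

\begin{lemma}\label{inv}
For every $s\ge0$ we have $\mu P_s\le\mu$.
\end{lemma}

\begin{proof}
For fixed $q$ and $a$, the maps $(x,u)\mapsto(x+qu,u)$ and $(x,u)\mapsto(x,u+av(x))$ preserve Lebesgue measure. So if the state has density $f$, kicks bring mass to $(x,u)$ at the rate
\[
(\mathcal Gf)(x,u)=\kappa(x,u)\int_0^\infty(\lambda f)(x,u-av)\exp\Big(-\int_0^a\kappa(x,u-qv)\,dq\Big)da,
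\]
where $v=v(x)$. We have $\mu(x,u-av)=\mu(x,u)\exp\big(\int_0^ab(x,u-qv)\,dq\big)$. As $\kappa-b=\lambda\ge1$, it follows that
\begin{equation}\label{gain}
(\mathcal G\mu)(x,u)=(\kappa\mu)(x,u)\int_0^\infty\lambda(x,u-av)\exp\Big(-\int_0^a\lambda(x,u-qv)\,dq\Big)da=(\kappa\mu)(x,u).
\end{equation}

Let $f_s^N$ be the density of the part of $\mu P_s$ that comes from paths with fewer than $N$ kicks. Then $f_s^0=0$. Fix $(x,u)$ and put $I(q)=\int_0^q\lambda(x-q'u,u)\,dq'$. Splitting a path at its last kick gives
\[
f_s^{N+1}(x,u)=\mu(x-su,u)e^{-I(s)}+\int_0^s(\mathcal Gf^N_{s-q})(x-qu,u)\,e^{-I(q)}dq.
\]
Let $\psi(q)=\mu(x-qu,u)e^{-I(q)}$. This function is absolutely continuous. By (\ref{dh}), $\psi'=-(b+\lambda)\psi=-\kappa\psi$ almost everywhere, with the rates evaluated at $(x-qu,u)$. If $f^N_{s}\le\mu$ for all $s$, then (\ref{gain}) gives
\[
f_s^{N+1}(x,u)\le\psi(s)-\int_0^s\psi'(q)\,dq=\mu(x,u).
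\]
The lemma follows by induction and monotone convergence.
\end{proof}

\begin{definition}
A random vector $X$ in $\R^r$ is {\it regular} if $\E\|X\|^2<\infty$ and its density is at most a constant multiple of $e^{-h}$. For $t\ge1$, let $K_t$ be the convex body $\{x: h(x)\le r,\ \|x\|\le t\sqrt r\}$. For regular $X$, set
\[
A(X)=\frac{\E h(X)}r,\qquad B_t(X)=\frac{\E\|X\|}{t\sqrt r},\qquad D_t(X)=\frac{\ln\vol(K_t)-\Ent(X)}r .
\]
The {\it potential} of $X$ at scale $t$ is $\Phi_t(X)=A(X)+B_t(X)+D_t(X)$.
\end{definition}

A standard Gaussian is regular, because $h(x)\le\|x\|$. If $X_0$ is regular, Lemma \ref{inv} bounds the densities of $(X_s,U_s)$ and $(X_\theta,U_\theta)$ by a multiple of $\mu$. Thus $X_s$, $X_\theta$ and $X_\theta/2$ are regular. Consequently every round starts from a regular position, and all the entropies below are finite.

\begin{lemma}\label{pot}
For regular $X$ we have $\Phi_t(X)\ge0$ and $A(X)\le2\Phi_t(X)+2$. Moreover,
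\begin{equation}\label{halve}
\Phi_{2t}(X/2)\le\tfrac12A(X)+\tfrac14B_t(X)+D_t(X)+2\ln2 .
\end{equation}
\end{lemma}

\begin{proof}
The gauge of $K_t$ is $g(x)=\max\{h(x)/r,\|x\|/(t\sqrt r)\}$, and $\E g(X)\le A+B_t$. For $c>0$,
\[
\int e^{-crg(x)}dx=\frac{r!}{(cr)^r}\vol(K_t)\le c^{-r}\vol(K_t).
\]
So (\ref{gibbs}) gives $D_t\ge\ln c-c(A+B_t)$. The choices $c=1$ and $c=1/2$ prove the first two claims. For (\ref{halve}), use the homogeneity of $h$, the inclusion $K_{2t}\subseteq2K_t$, and $\Ent(X/2)=\Ent(X)-r\ln2$.
\end{proof}

We measure how far the velocity is from being standard Gaussian by the normalized conditional relative entropy
\[
Q(X,U)=\frac1r\Big(\tfrac12\E\|U\|^2+\tfrac r2\ln2\pi-\Ent(U|X)\Big).
\]
Note that $Q(X_0,U_0)=0$. Let $M(X)$ be a positive definite matrix depending on $X$. Applying (\ref{gibbs}) conditionally on $X$, with $f(u)=\frac12u^TM(X)u$, gives
\begin{equation}\label{gauss}
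2r\,Q(X,U)\ge\E\|U\|^2+\E\ln\det M(X)-\E\,U^TM(X)U,
\end{equation}
whenever these expectations are finite. The next lemma shows that the potential at the start of a round controls the velocity throughout the round.

\begin{lemma}\label{speed}
Let $X_0$ be regular. Let $(X,U)$ be the state at a fixed time $s\le t$, or at time $\theta$. Then
\begin{equation}\label{free}
A(X)+D_t(X)+Q(X,U)\le A(X_0)+D_t(X_0).
\end{equation}
Moreover, $V:=\sup_{s\le t}\E\|U_s\|^2/r$ satisfies
\begin{equation}\label{V}
1\le V\le8\Phi_t(X_0)+20,\qquad B_t(X)\le B_t(X_0)+\sqrt V .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be $P_s$, or the average of the $P_s$ over $(0,t)$. Let $P^*f$ denote the density of $(f\mu)P$ with respect to $\mu$. The operator $P^*$ is positive and preserves $\mu$-integrals. By Lemma \ref{inv}, $P^*1\le1$. Let $f$ be the density of $(X_0,U_0)$ with respect to $\mu$. For $y\ge0$ we have $y\ln y=\sup_c\{(1+c)y-e^c\}$, where $c$ ranges over the rationals. For each $c$,
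\[
P^*(f\ln f)\ge(1+c)P^*f-e^cP^*1\ge(1+c)P^*f-e^c .
\]
Taking the supremum and integrating gives $\int P^*f\ln P^*f\,d\mu\le\int f\ln f\,d\mu$. In other words,
\[
\E h(X)+\tfrac12\E\|U\|^2-\Ent(X,U)
\]
is at most its initial value. This is (\ref{free}).

We know that $V$ is finite, and $V\ge1$ by taking $s=0$. The bound on $B_t$ follows from $X_s=X_0+\int_0^sU_q\,dq$. Together with (\ref{free}) and $\Phi_t(X_s)\ge0$, it gives $Q(X_s,U_s)\le\Phi_t(X_0)+\sqrt V$. By (\ref{gauss}) with $M=I/2$, we have $\E\|U_s\|^2/r\le4Q(X_s,U_s)+2$. Hence
\[
V\le4\Phi_t(X_0)+4\sqrt V+2\le4\Phi_t(X_0)+V/2+10. \qedhere
\]
\end{proof}

So far the potential could grow from one round to the next. The following lemma prevents this. It says that a position still concentrated at the end of a round forces a large value of $Q$. That amount is discarded when the velocity is redrawn.

\begin{lemma}\label{spread}
Let $X_0$ be regular and $(X,U)=(X_\theta,U_\theta)$. Then
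\[
D_t(X)\le2Q(X,U)+1+\ln c,\qquad\text{where } c=6\sqrt{V(1+r/t)}.
\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{ot} to the density of $X$ and the body $K_t$. The matrix $\nabla^2\varphi(X)$ is almost surely positive definite, and
\begin{equation}\label{jac}
\E\ln\det\nabla^2\varphi(X)=rD_t(X).
\end{equation}
Let $\varphi_\delta$ be the convolution of $\varphi$ with a standard mollifier of radius $\delta$. It is smooth and convex, and its gradient lies in $K_t$.

Follow the quantity $U_s^T\nabla\varphi_\delta(X_s)$ along a path. Its absolute value is at most $t\sqrt r\,\|U_s\|$. During a flight its derivative is $U_s^T\nabla^2\varphi_\delta(X_s)U_s$. At a kick it changes by
\[
\eta\,v^T\nabla\varphi_\delta(X_s)\ge-\eta\,h\big(\nabla\varphi_\delta(X_s)\big)\ge-\eta r .
\]
Therefore
\[
\int_0^tU_s^T\nabla^2\varphi_\delta(X_s)U_s\,ds\le t\sqrt r\,\big(\|U_0\|+\|U_t\|\big)+r\Lambda_t .
\]
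Divide by $t$, take expectations and use (\ref{ratebound}). Since $\theta$ is uniform and independent of the process,
\[
\E\,U^T\nabla^2\varphi_\delta(X)U\le r\big(2\sqrt V+4\sqrt{1+r/t}\big)\le rc .
\]
By the Lebesgue differentiation theorem for measures, $\nabla^2\varphi_\delta\to\nabla^2\varphi$ almost everywhere as $\delta\to0$. As $X$ has a density, Fatou's lemma gives $\E\,U^T\nabla^2\varphi(X)U\le rc$. Now take $M=\nabla^2\varphi/c$ in (\ref{gauss}). By (\ref{jac}), $2Q(X,U)\ge D_t(X)-\ln c-1$.
\end{proof}

\begin{thm}\label{bounded}
In every stage, the starting position $X_0$ of the round of scale $t$ satisfies
\begin{equation}\label{phibound}
\Phi_t(X_0)\le120+\ln(1+r/t).
\end{equation}
In particular, if $t\ge r$, then $\E h(X_0)\le244r$ and $\E\|U_\theta-U_0\|\le33\sqrt r$.
\end{thm}

\begin{proof}
We use induction on the rounds. For $t=1$ the position is standard Gaussian, so $A\le1$ and $B_1\le1$. Its density is at least $(2\pi e)^{-r/2}$ on $K_1$. Hence $\vol(K_1)\le(2\pi e)^{r/2}$ and $D_1\le0$.

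Consider a round of scale $t$. Put $\Phi=\Phi_t(X_0)$ and $(X,U)=(X_\theta,U_\theta)$. Add two thirds of (\ref{free}) to one third of the inequality in Lemma \ref{spread}. The terms in $Q$ cancel, leaving
\[
\tfrac23A(X)+D_t(X)\le\tfrac23\big(A(X_0)+D_t(X_0)\big)+\tfrac13(1+\ln c).
\]
The next round starts at $X/2$. Since $A$ and $B_t$ are nonnegative, (\ref{halve}) and (\ref{V}) give
\begin{align*}
\Phi_{2t}(X/2)&\le\tfrac23\Phi+\tfrac14\sqrt V+\tfrac13(1+\ln c)+2\ln2\\
&\le\tfrac23\Phi+\sqrt V+3+\tfrac16\ln(1+r/t)\\
&\le\tfrac34\Phi+28+\tfrac16\ln(1+r/t).
\end{align*}
The second line uses $\ln\sqrt V\le\sqrt V$. The third uses $\sqrt V\le V/96+24\le\Phi/12+25$. By the induction hypothesis, the last expression is at most $118+\ln(1+r/t)\le120+\ln(1+r/(2t))$. This proves (\ref{phibound}).

If $t\ge r$, then $\Phi\le121$. Lemma \ref{pot} gives $A(X_0)\le244$, and (\ref{V}) gives $\sqrt V\le32$.
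\end{proof}

\section{Improved Complexity without the $\eps$-Property}

Theorem \ref{bounded} bounds the numerator in (\ref{iterate}). It remains to show that the denominator is large.

\begin{lemma}\label{success}
A round of scale $t\ge2\cdot10^6\,r$ ends, with probability at least $3/4$, with an iterate $p'\in conv(S)$ satisfying $\|p'\|\le33000\sqrt r/t$.
\end{lemma}

\begin{proof}
The process $Z_s=\Lambda_s-\int_0^s(\lambda\bar\eta)(X_q,U_q)\,dq$ is a martingale. Since $\E\eta^2\le2$ and $t\ge r$, (\ref{ratebound}) gives $\E Z_\theta^2\le2\,\E\int_0^t\lambda_s\,ds\le12t$. By Lemma \ref{kick} and (\ref{dh}),
\[
\Lambda_\theta-Z_\theta\ge\frac12\int_0^\theta\big(1-b(X_s,U_s)\big)ds=\frac12\big(\theta+h(X_\theta)-h(X_0)\big)\ge\frac12\big(\theta-h(X_0)\big).
\]
Consider the four events
\[
\theta\ge\frac t{20},\qquad h(X_0)\le\frac t{100},\qquad|Z_\theta|\le\frac t{100},\qquad\|U_\theta-U_0\|\le330\sqrt r .
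\]
By Theorem \ref{bounded} and Markov's inequality, the probability that at least one fails is at most
\[
\frac1{20}+\frac{24400\,r}t+\frac{120000}t+\frac1{10}<\frac14 .
\]
If all four hold, then $\Lambda_\theta\ge t/100$, and (\ref{iterate}) completes the proof.
\end{proof}

\begin{thm}\label{kta}
The Kinetic-TA solves CHM in $O(r+\sqrt r/\eps)$ expected iterations. The expected number of rounds is $O(\log^2(2r/\eps))$.
\end{thm}

\begin{proof}
Let $J_*$ be the least integer with $2^{J_*}\ge2\cdot10^6\max\{r,\sqrt r/\eps\}$. Different stages use independent randomness. By Lemma \ref{cost}, the expected cost of stage $J$, given that it is reached, is at most
\[
C\sum_{j\le J}2^{j/4}(2^j+r)^{3/4}=O\big(2^{J/4}(2^J+r)^{3/4}\big).
\]
So the stages $J\le J_*$ cost $O(2^{J_*})$ in total. By Lemma \ref{success}, each stage $J\ge J_*$ stops the algorithm with probability at least $3/4$. Thus stage $J_*+i$ is reached with probability at most $4^{-i}$, and it then costs $O(2^{J_*+i})$. The sum over $i$ is again $O(2^{J_*})$. Stage $J$ has $J+1$ rounds, so the same argument bounds the expected number of rounds by $O(J_*^2)$.
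\end{proof}

\begin{thm}[Main Theorem]\label{main}
Let $S$ be any compact subset of the unit ball of $\R^m$, let $r\ge1$ be its rank, and let $\eps\in(0,1)$. Alternate iterations of the Spherical-TA and the Kinetic-TA until one of them stops. This algorithm always returns an $\eps$-approximate solution or a separator, after at most $O(1/\eps^2)$ iterations. Its expected number of iterations is
\[
O\big(\sqrt r/\eps\big).
\]
An iteration consists of one pivot search and $O(m)$ further operations. The algorithm stores $O(m)$ real numbers and does not need to know $r$.
\end{thm}

\begin{proof}
The bound $O(1/\eps^2)$ is Theorem \ref{old}. If $\sqrt r\ge1/\eps$, it is already $O(\sqrt r/\eps)$. Otherwise $r\le\sqrt r/\eps$, and Theorem \ref{kta} applies. Both algorithms keep a constant number of vectors and scalars, and perform a constant number of vector operations between consecutive searches.
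\end{proof}

\begin{remark}
Suppose $S$ is a list of $n$ points. The convex coefficients of $p'$ are obtained by accumulating the weights $\eta$ in an array of length $n$. The pre-processing used in \cite{KZ}, which computes all inner products $v_i^Tv_j$, applies here too. Keep the numbers $v_i^Tx$ and $v_i^Tu$. A search at $x+su$, a move of $x$ and a kick then cost $O(n+m)$ each. Only the start of a round costs $O(mn)$. After the pre-processing, the expected time is therefore
\[
O\big((n+m)\sqrt r/\eps+mn\log^2(2r/\eps)\big).
\]
\end{remark}

The combined algorithm retains the conditional bound of Theorem \ref{old}. Without that condition the factor $\sqrt r$ is necessary. This follows from the standard simplex example for sparse approximation (see, e.g., \cite{Cla}).

\begin{prop}\label{lower}
For each $r\ge2$ there is a Spherical-CHM instance of rank $r$ with $0\in conv(S)$ such that, for $\eps=1/\sqrt r$, every $\eps$-approximate solution uses at least $\sqrt r/(2\eps)$ points of $S$. Hence a bound $c(r)/\eps$ on the expected number of iterations, for any method that acquires one point per iteration, requires $c(r)=\Omega(\sqrt r)$.
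\end{prop}

\begin{proof}
Take the $r+1$ vertices of a regular simplex inscribed in the unit sphere. Distinct vertices have inner product $-1/r$. A convex combination with $k$ nonzero coefficients $\alpha_i$ has squared norm
\[
\Big(1+\frac1r\Big)\sum_i\alpha_i^2-\frac1r\ge\frac{r+1}{rk}-\frac1r .
\]
If the norm is at most $1/\sqrt r$, then $k\ge(r+1)/2\ge\sqrt r/(2\eps)$.
\end{proof}

\section{Kinetic-TA for Interior Queries and for Distance}

If $conv(S)$ contains a ball of radius $\rho$ about the origin, the TA with deepest pivots takes $O(\rho^{-2}\log(1/\eps))$ iterations \cite{K15,K26}. The next bound is smaller when $\rho\ll1/\sqrt r$. The algorithms of this section and the next also use $O(m)$ storage and $O(m)$ operations per search.

\begin{thm}
Suppose we are given $\rho>0$ such that $conv(S)$ contains the ball of radius $\rho$ about $0$ in $\spn(S)$. Then an $\eps$-approximate solution can be computed with $O\big(\sqrt r\,\rho^{-1}\log(2/\eps)\big)$ expected pivot searches.
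\end{thm}

\begin{proof}
Let $p'\in conv(S)$ be nonzero, and put $z=-\rho p'/\|p'\|\in conv(S)$. Apply Theorem \ref{main} to $(S-z)/2$ with accuracy $\rho/4$. No separator exists, so we obtain $q\in conv(S)$ with $\|q-z\|\le\rho/2$. With $\alpha=\|p'\|/\rho$, the point
\[
\frac{p'+\alpha q}{1+\alpha}=\frac{\alpha(q-z)}{1+\alpha}
\]
lies in $conv(S)$ and has norm at most $\|p'\|/2$. Repeat at most $\lceil\log_2(1/\eps)\rceil$ times.
\end{proof}

A witness of the TA \cite{K15} is a point of $conv(S)$ that gives both a separating hyperplane and the distance $\delta_*$ from $0$ to $conv(S)$ within a factor of two. Our separators need not be witnesses. However, the distance can be computed to any additive accuracy.

\begin{thm}
With $O(\sqrt m/\eps)$ expected pivot searches one can compute $p'\in conv(S)$ with $\|p'\|\le\delta_*+\eps$. If $\delta_*>\eps$, one also obtains a unit vector $z$ with $v^Tz\ge\delta_*-\eps$ for all $v\in S$.
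\end{thm}

\begin{proof}
We maintain an interval $[a,a+\Delta]$ containing $\delta_*$, initially $[0,1]$. We keep a point of $conv(S)$ of norm at most $a+\Delta$. Once $a>0$, we also keep a unit vector $z$ with $v^Tz\ge a$ on $S$.

Put $\gamma=a+\Delta/3$ and let $\mathbb B$ be the unit ball. Apply Theorem \ref{main} to $(S+\gamma\mathbb B)/2$ with accuracy $\Delta/6$. A deepest pivot of this set at $x$ is $(v(x)-\gamma x/\|x\|)/2$, where $0/\|0\|$ is read as $0$. If a separator $x$ is returned, then $z=x/\|x\|$ satisfies $v^Tz>\gamma$ on $S$, and we raise the lower end to $\gamma$. Otherwise, consider the convex combination of the points $v(x)$ with the same coefficients as the output. It can be maintained in one extra vector. Its norm is at most $\gamma+\Delta/3$, and we lower the upper end to this value.

In both cases $\Delta$ is multiplied by $2/3$. We stop when $\Delta\le\eps$. The costs $O(\sqrt m/\Delta)$ form a geometric series with sum $O(\sqrt m/\eps)$.
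\end{proof}

\section{Solving Lipschitz Convex Minimization as CHM}

The subgradient method minimizes a Lipschitz convex function with $O(1/\eps^2)$ oracle calls and linear memory. Woodworth and Srebro \cite{WS} asked how much memory is needed to use fewer calls. Because Theorem \ref{main} allows infinite sets, it gives an improvement with linear memory, counted in real numbers.

\begin{thm}
Let $f:\R^m\to\R$ be convex and $1$-Lipschitz, with a minimizer $w_*$ in the unit ball. Suppose an oracle returns $f(w)$ and a subgradient at $w$, chosen by a Borel rule. Then a point $w$ with $f(w)\le f(w_*)+\eps$ can be computed with $O(\sqrt m/\eps)$ expected oracle calls and $O(m^{3/2}/\eps)$ expected operations, storing $O(m)$ real numbers.
\end{thm}

\begin{proof}
Assume $f(0)=0$. We maintain an interval $[a,a+\Delta]$ containing $f(w_*)$, initially $[-1,0]$, and a point of value at most $a+\Delta$. Put $\zeta=a+2\Delta/3$ and define
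\begin{align*}
F(w)&=\max\{f(w)-\zeta,\ 2\|w\|-3\},\\
\mathcal A&=\{(g,\gamma)\in\R^{m+1}:\ \|g\|\le2,\ \gamma\ge-3,\ g^Tw+\gamma\le F(w)\text{ for all }w\}.
\end{align*}
The set $\mathcal A$ is closed and convex. Its points satisfy $\gamma\le F(0)\le1$, so they have norm less than $4$.

We can maximize $g^Ty+\gamma z$ over $\mathcal A$ with at most one oracle call. If $z>0$, let $w=y/z$, take a subgradient $g$ of $F$ at $w$, and set $\gamma=F(w)-g^Tw$. Then $\|g\|\le2$ and $\gamma\ge2\|w\|-3-2\|w\|=-3$. So this pair lies in $\mathcal A$, and it attains the upper bound $zF(w)$. If $z\le0$, the pair $(2y/\|y\|,-3)$ is a maximizer, and its value is nonnegative.

Apply Theorem \ref{main} to $S=-\mathcal A/4$, which spans $\R^{m+1}$, with accuracy $\Delta/18$. If it returns a separator $(y,z)$, the maximum above is negative. Hence $z>0$ and $f(y/z)<\zeta$, and we lower the upper end of the interval to $\zeta$. Otherwise we obtain $(g,\gamma)\in\mathcal A$ of norm at most $2\Delta/9$. Then
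\[
F(w_*)\ge g^Tw_*+\gamma\ge-2\sqrt2\,\Delta/9\ge-\Delta/3>2\|w_*\|-3 .
\]
It follows that $f(w_*)\ge\zeta-\Delta/3$, and we raise the lower end to this value. In both cases $\Delta$ is multiplied by $2/3$. Summing the geometric series until $\Delta\le\eps$ proves the theorem.
\end{proof}

\section{Concluding Remarks}

We have shown that the rate $1/\eps$, proved in \cite{KZ} under the $\eps$-property, is attainable on every instance with the iteration cost and storage of the Triangle Algorithm. The price is a factor $\sqrt r$, and Proposition \ref{lower} shows that it must be paid. The algorithm takes its pivots at a moving auxiliary point and uses random step lengths. Our constants are far from optimized, and we have not tested the method numerically.

Three questions remain. First, Proposition \ref{lower} determines the best coefficient of $1/\eps$, but it does not exclude a linear-memory method with a better dependence on $\eps$ and a worse dependence on $r$. Second, we do not know if randomization is necessary. Third, our analysis uses exact arithmetic and exact deepest pivots, while the question in \cite{WS} counts memory in bits. A finite-precision version will probably need accurate pivots, since with an arbitrary separation oracle and nearly linear memory in bits, nearly $1/\eps^2$ queries can be necessary \cite{Bla}.

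\end{document}
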